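# The Price of Notation in State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Merrill, Petty, and Sabharwal (2024) showed that S4 and Mamba lie in $\mathsf{TC}^0$, and that tracking a chess game is $\mathsf{NC}^1$-complete when moves are written as source–target pairs. Their hardness proof depends on that notation. *Can a world be hard to track however its moves are written?* We locate the point at which the answer changes. Consider worlds with $q$ states and at most $k$ moves per state, and notations that write each move as one of $C$ symbols, using the current state and a periodic move counter. If $C>k^{5/4}$, every world has a notation of period $O(\log q)$ in which tracking is in $\mathsf{TC}^0$, and a diagonal state-space model of absolute constant depth tracks it. If $C<k^{5/4}$, there are worlds whose tracking problem is $\mathsf{NC}^1$-complete in every notation of period at most $q^{\Omega(1)}$. Thus, spending a quarter more bits per move is enough to remove hard state tracking, and no smaller fraction is. The exponent comes from $S_5$ being the first non-solvable symmetric group. We also obtain unconditional thresholds of $k^2$ for $\mathsf{AC}^0$ and $k^{3/2}$ for $\mathsf{AC}^0[2]$.

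## 1 Introduction

Merrill et al. (2024) argue that common state-space models (SSMs) cannot track state, in two steps. They place these models in $\mathsf{TC}^0$, and they embed the word problem for $S_5$ in tasks such as chess and entity tracking. The second step comes with a caveat. It applies to chess in source–target (UCI) notation, and the authors note that standard notation might be easier. Entity tracking is likewise hard in one format and not in another. Petty et al. (2026) use this dependence to build a benchmark, rewriting swaps as increments or as assignments of values to obtain easier versions of each instance.

Some change of notation always works, since we can print the new state after each move. But that needs an alphabet as large as the world, whereas $k$ symbols are enough to name the moves when each state offers at most $k$ of them. *How many symbols does it take to make state tracking easy, and how far can hardness results be made independent of notation?*

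We show that the answer is $k^{5/4}$ (Table 1). With 16 moves per state, for example, 33 symbols always suffice, however large the world is. With 31 symbols, some worlds remain $\mathsf{NC}^1$-complete.

| Tracker | Every world has a suitable notation if | Some worlds have none if | Assumption |
|---|---|---|---|
| $\mathsf{AC}^0$ | $C>k^2$ | $C<k^2$ | none |
| $\mathsf{AC}^0[2]$ | $C>k^{3/2}$ | $C<k^{3/2}$ | none |
| Finite-valued diagonal SSM | $C>k^{5/4}$ | $C<k^{5/4}$ | none |
| $\mathsf{TC}^0$ | $C>k^{5/4}$ | $C<k^{5/4}$ | $\mathsf{TC}^0\ne\mathsf{NC}^1$ |

*Table 1. Alphabet thresholds. For fixed $k$ and $C$, the positive results use period $O(\log q)$ (Corollary 4.3). The negative results cover all periods up to $q^{\varepsilon}$ (Corollary 5.4).*

The exponent has a short explanation. Suppose moves are named at random. Five given states then have about $C(k/C)^5$ symbols that are legal in all of them. When this is below one, a long transcript leaves at most four candidates for the current state. Tracking four candidates is easy because $S_4$ is solvable.

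Our main result is that no design improves on random names in the worst case. A designer sees the whole world, and there are too many notations for a union bound. We instead show that, on a sparse sample of a random world, every notation looks like an independent random labeling from *some* distribution. We then show that every such distribution produces $S_5$.

The closest earlier work concerns edge colorings of graphs. The road coloring theorem (Trahtman, 2009) gives a $k$-symbol notation with a reset word for strongly connected aperiodic worlds of constant out-degree. This does not help on transcripts that avoid reset words. Jungers and Blondel (2011) study *observable* colorings, in which every long transcript determines the state, and prove that two related design problems are NP-complete. Nonrepetitive colorings of paths and walks (Alon et al., 2002; Barát and Wood, 2008) forbid patterns similar to ours for two states. To our knowledge, neither the threshold for solvability nor the lower bounds in Table 1 were known.

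## 2 Background

### 2.1 Diagonal State-Space Models

A diagonal SSM layer computes $\mathbf h_t=\bar{\mathbf A}_t\mathbf h_{t-1}+\bar{\mathbf B}_t\mathbf x_t$, where $\bar{\mathbf A}_t$ is diagonal and both matrices may depend on $\mathbf x_t$. We call a coordinate of $\mathbf h_t$ a *channel* and its diagonal entry a *gate*. Gates may be complex. Layers are joined by residual connections and position-wise maps.

A model is **finite-valued** if, in exact arithmetic, its states take finitely many values over all inputs of all lengths. Its position-wise maps are then finite tables, which ReLU networks can implement. We do not count the size of these tables.

### 2.2 Word Problems and Circuit Complexity

A finite monoid is *solvable* if all its subgroups are. We use the following results.

1. Every regular language is in $\mathsf{NC}^1$. Deciding whether a product of elements of $S_5$ fixes the point $1$ is $\mathsf{NC}^1$-complete (Barrington, 1989).
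2. The word problem of a solvable monoid is in $\mathsf{ACC}^0\subseteq\mathsf{TC}^0$ (Barrington and Thérien, 1988).
3. Parity is not in $\mathsf{AC}^0$ (Furst et al., 1984). Counting modulo 3 is not in $\mathsf{AC}^0[2]$ (Smolensky, 1987).
4. An automaton with a solvable transition monoid is simulated by a cascade of flip-flops and cyclic counters. Conversely, a cascade of automata with solvable monoids has a solvable monoid, so it cannot recognize the $S_5$ problem in item 1 (Krohn and Rhodes, 1965).

## 3 Worlds and Notations

A word problem fixes both a system and the names of its updates. We separate the two.

### 3.1 State Tracking Relative to a Notation

**Definition 3.1 (World, notation).** A *world* is a finite directed multigraph on a set $Q$ of $q\ge2$ states. Its edges are *moves*. It has *branching* $k$ if at most $k$ moves leave each state.

A *labeling* with $C$ symbols and period $T$ is a family of maps $\lambda_t$ from moves to $[C]$, indexed by $t\in\mathbb Z/T$. It is a *notation* if each $\lambda_t$ gives different symbols to different moves leaving the same state. A walk $e_1\cdots e_n$ is written $\lambda_1(e_1)\cdots\lambda_n(e_n)$. A notation of period 1 is *static*.

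UCI and standard chess notation are both static. A period lets the writer also consult the move number.

For a word $z$, let $\delta_z(x)$ be the end of the walk from $x$ that is written $z$, if there is one. The **tracking problem** takes $x$ and $z$ and returns $\delta_z(x)$, or a null state if it is undefined. The world and notation are fixed, and $|z|$ grows. This is the chess problem of Merrill et al. (2024) for a general world. It is solved by a finite automaton and so lies in $\mathsf{NC}^1$.

### 3.2 Encoding Permutations in a Notation

**Definition 3.2.** A notation *contains* $S_s$ if there are distinct states $x_1,\dots,x_s$ and words $z_\sigma$, for $\sigma\in S_s$, such that $\delta_{z_\sigma}(x_i)=x_{\sigma(i)}$ for all $i$. The words must have one common length that is a positive multiple of $T$.

**Lemma 3.3.** *If a notation contains $S_2$, its tracking problem is not in $\mathsf{AC}^0$. If it contains $S_3$, the problem is not in $\mathsf{AC}^0[2]$. If it contains $S_5$, the problem is $\mathsf{NC}^1$-complete.*

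*Proof.* Start at $x_1$ and replace each permutation $\sigma$ in a sequence by $z_\sigma$. The final state is $x_1$ exactly when the product fixes $1$. Apply items 1 and 3 of Section 2.2. ∎

This reduction produces only legal transcripts, so the hardness does not come from detecting illegal moves.

## 4 Long Notations Put State Tracking in $\mathsf{TC}^0$

We first give a condition under which tracking is easy. We then meet it with random notations.

### 4.1 A Condition for Easy Tracking

**Lemma 4.1.** *Suppose a notation of period $T$ satisfies $|\delta_z(Q)|\le N$ for every word $z$ of length $T$. Then tracking is in $\mathsf{AC}^0$ if $N=1$, in $\mathsf{AC}^0[2]$ if $N=2$, and in $\mathsf{ACC}^0$ if $N\le4$. For $N\le4$, it is also solved by a finite-valued diagonal SSM with $O(T)$ channels and an absolute constant number of layers.*

*Proof.* Cut the transcript into blocks $z_1,z_2,\dots$ of length $T$. Number the elements of each set $\delta_z(Q)$, and let $i_j\in[N]$ be the number of the true state after block $j$.

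While the transcript is legal, $i_j=f_j(i_{j-1})$ for a map $f_j:[N]\to[N]$ determined by $z_{j-1}$ and $z_j$. We fill in undefined values arbitrarily, and take $f_1$ to be the constant map determined by the initial state and $z_1$. Given $i_j$ and $z_j$, a table lookup replays block $j+1$ and detects the first illegal move if it occurs there.

It remains to compose the maps $f_j$. For $N=1$ there is nothing to compute. For $N=2$, find the last constant map and count later swaps modulo 2. For $N\le4$, every subgroup of the monoid of maps on $[N]$ embeds in $S_4$, so item 2 applies.

For the SSM, supply the initial state as the first token. One channel, whose gate is a root of unity, counts time modulo $4T$. The next layer stores the initial state and a ring buffer of the last $4T$ symbols. A cell has gate 0 when it is written and gate 1 otherwise. From this buffer, a table produces $f_j$ at time $jT+1$ and the identity at other times.

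By item 4, one fixed cascade composes maps on $[4]$. A flip-flop is a channel with gates 0 and 1, and a counter is a channel whose gates are roots of unity. After each component, a two-cell ring buffer makes its previous state available to later components. A final table replays the current block, and a final flip-flop remembers whether an illegal move has occurred. ∎

Implementing such cascades in diagonal layers follows Sarrof et al. (2024) and Shakerinava et al. (2026). Here the cascade does not depend on the world.

### 4.2 Periodic Notations

**Theorem 4.2.** *Let $s,k\ge2$ and $C>k^{s/(s-1)}$. Every world with branching $k$ has a notation with $C$ symbols and period*
$$T=\left\lfloor\frac{s\ln q}{\ln(C^{s-1}/k^s)}\right\rfloor+1$$
*such that $|\delta_z(Q)|\le s-1$ for every word $z$ of length $T$.*

*Proof.* Independently for each state and each $t\in\mathbb Z/T$, choose a uniform injection from the outgoing moves to $[C]$.

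Fix $z$ and $s$ distinct initial states. If their images under $\delta_z$ are defined and distinct, the $s$ walks occupy distinct states at every step. Conditional on the earlier steps, $s$ distinct states all have a move named $z_t$ with probability at most $(k/C)^s$. So the probability that some word and some initial states violate the conclusion is at most
$$C^Tq^s(k/C)^{sT}<1.\qquad∎$$

This is the random coding argument for list decoding (Elias, 1957). Taking $s=2,3,5$ in Theorem 4.2 and applying Lemma 4.1, we obtain:

**Corollary 4.3.** *The positive entries of Table 1 hold with period $O_{k,C}(\log q)$.*

### 4.3 Static Notations

The move counter can be removed at the cost of a factor $O(\log q)$ in the alphabet.

**Theorem 4.4.** *Let $s\ge2$ and $C\ge(144k)^{s/(s-1)}(1+\log_2q)$. Every world with branching $k$ has a static notation with $C$ symbols in which no family of words permutes a set of $s$ or more states transitively.*

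The proof is in Appendix C. A subgroup of the transition monoid acts faithfully by permutations on the image of its identity. For $s=5$, its orbits have size at most four, so it embeds in a power of $S_4$. Item 2 then gives:

**Corollary 4.5.** *Every world has a static notation with $O(k^{5/4}\log q)$ symbols in which tracking is in $\mathsf{ACC}^0$.*

## 5 Short Notations Cannot Avoid $S_5$

We now show that the alphabet size in Theorem 4.2 is optimal for every $s$. Throughout this section and Appendices A and B, $s\ge2$ is fixed, and implicit constants depend only on $s$ unless stated otherwise.

### 5.1 An Unavoidable Pattern

Let $\sigma_1=(1\,2)$. Let $\sigma_2=(1\,2\cdots s)$ if $s$ is odd, and $\sigma_2=(2\,3\cdots s)$ if $s$ is even. These generate $S_s$ and have coprime orders. Hence, for every sufficiently large $N$, each element of $S_s$ is a product of exactly $N$ generators.

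**Definition 5.1 (Pattern).** The digraph $F_L$ has *roots* $1,\dots,s$. For each $c\in\{1,2\}$ and $i\in[s]$, it has a *strand* $(c,i)$, which is a directed path of length $L$ from root $i$ to root $\sigma_c(i)$. Strands are disjoint except at roots.

A *copy* in a labeled world is an embedding of $F_L$, injective on vertices, such that for each $c$ and $t$ the $t$-th edges of the strands $(c,1),\dots,(c,s)$ have the same value of $\lambda_t$. We require $L$ to be a multiple of the period.

A copy supplies two words of equal length that act on the roots as $\sigma_1$ and $\sigma_2$. A notation with a copy therefore contains $S_s$.

**Proposition 5.2.** *There is a constant $A$ such that the following holds for all sufficiently large $C$ and all integers $1\le\tau\le C$. Some world with $C^A$ states and branching*
$$O\big(C^{1-1/s}(\tau\ln C)^{28}\big)$$
*has a copy under every labeling with $C$ symbols and period at most $\tau$.*

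The world is a random digraph. Appendix A shows that independent samples from any distribution on labeled edges contain a copy with overwhelming probability, provided their endpoints are uniform. Appendix B reduces an arbitrary labeling to that case.

### 5.2 The Threshold Is Sharp

Spreading each move over many steps removes the lower-order factors from Proposition 5.2.

**Theorem 5.3 (Hardness in every notation).** *Let $2\le k\le C<k^{s/(s-1)}$. There are $\varepsilon>0$ and arbitrarily large worlds with branching $k$ in which every notation with $C$ symbols and period at most $q^\varepsilon$ contains $S_s$.*

*Proof.* Write $C^{1-1/s}=k^{1-\eta}$, where $0<\eta<1$. For large $\ell$, apply Proposition 5.2 with $C^\ell$ symbols and $\tau=\lfloor k^{\eta\ell/30}\rfloor$. The resulting world $G$ has branching
$$O\big(k^{(1-\eta)\ell}\,k^{28\eta\ell/30}(\ell\ln C)^{28}\big)\le k^\ell.$$

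At each state $u$ of $G$, give the outgoing moves distinct addresses in $[k]^\ell$. Replace these moves by the prefix tree of their addresses, rooted at $u$, and identify each leaf with the destination of the corresponding move.

The new world $W$ has branching $k$, and each move $e$ of $G$ has become a walk $e_1\cdots e_\ell$. The number $q$ of states of $W$ lies between $C^{A\ell}$ and $C^{A\ell}k^\ell$. Thus $\tau\ge q^\varepsilon$ for some $\varepsilon>0$ that depends on $s,k,C$ but not on $\ell$.

Let $\lambda$ be a notation for $W$ with period $T\le\tau$. Then
$$\lambda^*_t(e)=\big(\lambda_{(t-1)\ell+1}(e_1),\dots,\lambda_{t\ell}(e_\ell)\big)$$
is a labeling of $G$ with $C^\ell$ symbols and period $T$. It has a copy. Expanding that copy in $W$ gives two words of length $\ell L$ that act on $s$ distinct states as $\sigma_1$ and $\sigma_2$. Their length is a multiple of $T$, so concatenating them gives the words required by Definition 3.2. ∎

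**Corollary 5.4.** *The negative entries of Table 1 hold for $2\le k\le C$. In particular, if $C<k^{5/4}$, there are worlds with branching $k$ such that, in every notation with $C$ symbols and period at most $q^\varepsilon$:*

1. *tracking is $\mathsf{NC}^1$-complete, so no log-precision S4 or Mamba model in the sense of Merrill et al. (2024) solves it unless $\mathsf{TC}^0=\mathsf{NC}^1$;*
2. *unconditionally, no finite-valued diagonal SSM solves it.*

*Proof.* The statements about circuits follow from Theorem 5.3 and Lemma 3.3. The consequence for S4 and Mamba is their containment in $\mathsf{TC}^0$, proved by Merrill et al.

The second claim uses the solvability obstruction of Shakerinava et al. (2026). View a channel as an automaton on its finite set of values, with a sink for updates that leave the set. Each subgroup of its transition monoid acts faithfully by affine maps on a subset of $\mathbb C$, and so is solvable. The model is a cascade of these automata and a reset automaton holding the last token. If it solved the tracking problem, the substitution in Lemma 3.3 would contradict item 4 of Section 2.2. ∎

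### 5.3 Discussion

Theorem 5.3 includes static notations, and the hard worlds need not be large compared with their branching. Taking $\tau=1$ in Proposition 5.2 gives worlds with $k^{O(1)}$ states in which every easy static notation needs $\Omega(k^{5/4}/\log^{35}k)$ symbols, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Corollary 4.5 gives $O(k^{5/4}\log k)$ symbols for the same worlds. The exponent $5/4$ is therefore exact in this regime as well.

It matters that a move's name does not depend on the history. A writer with memory could use one extra bit per move to spell out the state at the start of each block of $\lceil\log_2q\rceil$ moves. Our bound applies to notations that, like those of chess, describe a move from the position in which it is played.

Our hard worlds are obtained by the probabilistic method, and we make no claim that chess is one of them. We also do not settle the case $C=k^{s/(s-1)}$, periods above $q^\varepsilon$, or the need for the factor $\log q$ in Theorem 4.4.

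## 6 Conclusion

Hardness results for state tracking can be made independent of notation, up to a precise limit. Some worlds force $S_5$ into every short-period notation with fewer than $k^{5/4}$ symbols. Above that size, every world can be written so that one fixed cascade of diagonal layers does the sequential work. This also measures what non-solvable recurrences contribute. An input-dependent SSM such as IDS4 (Merrill et al., 2024) can track every finite world using $\log_2k$ bits per move. A finite-valued diagonal SSM needs $\tfrac54\log_2k$ in the worst case.

## A Independent Labeled Edges Contain a Copy

Let $C$ be sufficiently large and fix a period $T\le\tau\le C$. Set
$$r=32s^2,\qquad q=C^{16r+72},\qquad \kappa=\lceil2C^{1-1/s}\rceil,\qquad m=4\kappa q,$$
$$b=T\lceil(3s+1)\log_2q\rceil,\qquad L=3b.$$
Then $L=O(\tau\ln C)$ and $L\le C^2$. Write $F=F_L$, and let $Q$ be a set of size $q$.

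A *labeled edge* is an element $\omega=(u,\mathbf y,v)$ of $\Omega=Q\times[C]^{\mathbb Z/T}\times Q$. A copy is then a family $(\omega_f)_{f\in E(F)}$ of distinct labeled edges satisfying Definition 5.1. A distribution $\pi$ on $\Omega$ is *balanced* if $(u,v)$ is uniform under it.

For a nonempty $J\subseteq E(F)$, let $v(J)$ be its number of vertices. A *run* of $J$ is a maximal sequence of consecutive edges of $J$ within one strand. Let $\rho(J)$ be the number of runs. Call $J$ *short* if it is connected, ignoring directions, and $|J|\le b$. Define
$$K(J)=\begin{cases}1&\text{if $J$ is short},\\ C^{(1-1/s)|J|+r\rho(J)}&\text{otherwise.}\end{cases}$$

### A.1 A Well-Spread Measure on Copies

**Lemma A.1.** *For every balanced $\pi$, there is a measure $\nu$ on copies, with total mass in $[1/2,1]$, such that for every nonempty $J$ and all $(\omega_f)_{f\in J}$,*
$$\nu(\text{copies that agree with }\omega\text{ on }J)\le K(J)\,q^{2|J|-v(J)}\prod_{f\in J}\pi(\omega_f).\tag{1}$$

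*Proof.* Let $\Gamma$ consist of two directed cycles of length $L$ sharing one root. Its edge set is $E=\{(c,t):c\in\{1,2\},\,t\in[L]\}$. Projecting the $t$-th edge of each strand $(c,i)$ to $(c,t)$ makes $F$ an $s$-fold cover of $\Gamma$. We first sample one labeled image of $\Gamma$, and then resample it $s$ times with the same labels.

**Step 1: One sheet.** For $e=(c,t)$, let $p_e(\cdot\mid u,v)$ be the law under $\pi$ of $y_t$ given the endpoints. Choose a uniform map $\psi:V(\Gamma)\to Q$. Then draw symbols $w_e\sim p_e(\cdot\mid\psi(e))$ independently. Call this the *base law*.

Write $P(w_I)$ for the marginal probability of the symbols on $I\subseteq E$. It is multiplicative over vertex-disjoint edge sets. With probability $1-O(1/C)$,
$$P(w)\ge C^{-4|Z|}P(w_{E\setminus Z})\quad\text{for all }Z\subseteq E,\tag{2}$$
$$P(w_I)\ge C^{-|I|-5}\quad\text{for all intervals $I$ of either cycle.}\tag{3}$$
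Indeed, summing over the words that violate (2) for a given $Z$ gives probability at most $C^{-3|Z|}$. There are at most $(2C^2)^j$ sets $Z$ of size $j$. Similarly, (3) fails with probability at most $C^{-5}$ for each of at most $2C^4$ intervals.

**Step 2: Permuting the sheets.** Let $Z_0$ consist of the four edges $(c,b)$ and $(c,2b)$. Deleting them leaves a *root part* and a *middle part*, the latter consisting of two paths. Let $X$ and $Y$ be the restrictions of $\psi$ to these parts.

We use conditionally independent resampling, as in entropy proofs of Sidorenko's inequality (Szegedy, 2014):

1. Draw $(w,Y_0)$ from the base law.
2. Draw $X_1,\dots,X_s$ independently from the law of $X$ given $(w,Y_0)$.
3. Draw $Y_1,\dots,Y_s$ independently from the law of $Y_0$ given $(w,X_1,\dots,X_s)$.

Every triple $(w,X_i,Y_j)$ has the base law. Define $\varphi:V(F)\to Q$ by using $X_i$ on the lift of the root part at root $i$, and $Y_i$ on the middle parts of strands $(1,i)$ and $(2,i)$. For an edge $f$ above $e$, abbreviate $p_f=p_e(w_e\mid\varphi(f))$.

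We next bound the probability of an outcome. Put $P_0=P(w_{E\setminus Z_0})$. Let $\alpha(X)$ and $\beta(Y)$ be the laws of $X$ and $Y$ given only $w_{E\setminus Z_0}$. Let $\gamma(X,Y)\le1$ be the product of the four factors $p_e$ with $e\in Z_0$. The base law is $P_0\,\alpha(X)\beta(Y)\gamma(X,Y)$.

Set $d(Y)=\sum_X\alpha(X)\gamma(X,Y)$, so that $(w,Y_j)$ has law $P_0\,\beta(Y_j)d(Y_j)$. Define $g$ by writing the law of $(w,X_1,\dots,X_s)$ as $P_0\,g\prod_i\alpha(X_i)$. The symbols on $Z_0$ have $C^4$ possible values. Summing these two laws therefore shows that, with probability at least $1-(s+1)/C$,
$$g\ge C^{-5}\quad\text{and}\quad d(Y_j)\ge C^{-5}\text{ for all }j\in[s].\tag{4}$$

For each $j$, the law of $(w,X_1,\dots,X_s,Y_j)$ is
$$P_0\,\beta(Y_j)\,d(Y_j)^{1-s}\prod_i\alpha(X_i)\gamma(X_i,Y_j).$$
By conditional independence of the $Y_j$, the full outcome $(w,\varphi)$ has probability
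$$P_0\,g^{1-s}\prod_i\alpha(X_i)\prod_j\beta(Y_j)d(Y_j)^{1-s}\prod_{i,j}\gamma(X_i,Y_j).$$

The last product has a separate factor $p_f$ for each edge of $F$ above $Z_0$. Its other factors are at most one. Also, $\alpha(X)\beta(Y)=q^{-|V(\Gamma)|}P_0^{-1}\prod_{e\notin Z_0}p_e$, and $P(w)\le P_0$.

Let $\nu_0$ be the law of $(w,\varphi)$ restricted, without renormalizing, to outcomes satisfying (2)–(4). It has mass $1-O(1/C)$, and
$$\nu_0(w,\varphi)\le C^{5s^2}P(w)^{1-s}\,q^{-|V(F)|}\prod_{f\in E(F)}p_f.\tag{5}$$

**Step 3: Marginals.** We claim that any prescribed values of $\varphi$ on the vertices of $J$, and of $w$ on the projection of $J$, have $\nu_0$-mass at most
$$K(J)\,q^{-v(J)}\prod_{f\in J}p_f.\tag{6}$$

A short $J$ contains at most one edge above $Z_0$, since two such edges are separated by at least $b-1$ others. It thus involves only one $X_i$ and one $Y_j$, and it projects injectively to $\Gamma$. The base law gives (6) with $K(J)=1$.

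For general $J$, write $\rho=\rho(J)$. Let $Z$ contain the first and last edge of each cycle. Add the projection of every edge that immediately precedes or follows a run within its strand. Then $|Z|\le4+2\rho\le6\rho$.

The set $E\setminus Z$ splits into at most $|Z|$ vertex-disjoint intervals $I$, none containing the root. Each lift of $I$ is either contained in $J$ or vertex-disjoint from $J$. Otherwise, one of its edges would border a run and would project into $Z$. Let $n_I\le s$ be the number of lifts contained in $J$.

In (5), discard the factors $p_f\le1$ for edges above $Z$ that are not in $J$. Now sum over $\varphi$ outside $J$. Each lift of $I$ disjoint from $J$ contributes $P(w_I)$. Bounding $P(w)$ by (2), we obtain at most
$$C^{5s^2+4(s-1)|Z|}\;q^{-v(J)}\prod_{f\in J}p_f\;\prod_IP(w_I)^{1-n_I}.$$

It remains to sum over the unprescribed symbols.

- The symbols on $Z$ contribute a factor of at most $C^{|Z|}$.
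- An interval with $n_I=0$ contributes $\sum_{w_I}P(w_I)=1$.
- An interval with $n_I\ge1$ has prescribed symbols. By (3), it contributes at most $C^{(|I|+5)(n_I-1)}$.

Since $n_I-1\le(1-1/s)n_I$ and $\sum_In_I|I|\le|J|$, the total exponent of $C$ is at most
$$(1-1/s)|J|+5s^2+9s|Z|\le(1-1/s)|J|+r\rho.$$
This proves (6).

**Step 4: Passing to copies.** Any two vertices of $F$ are covered by a set $J$ of at most two edges. Summing (6) shows that $\varphi$ identifies them on a set of mass at most $C^{2r+2}/q$. There are at most $C^5$ pairs, so discarding all non-injective $\varphi$ leaves mass at least $1/2$.

Finally, for each $f$ above $e=(c,t)$, independently draw $\omega_f$ from $\pi$ conditioned on having endpoints $\varphi(f)$ and $y_t=w_e$. The result is a copy. Because $\pi$ is balanced, $p_f$ times the conditional probability of $\omega_f$ equals $q^2\pi(\omega_f)$. Thus (6) becomes (1). ∎

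### A.2 An Exponential Bound

We use Janson's inequality (Janson et al., 2000, Section 2.2). Suppose elements are present independently, and let $\theta(H)$ be the probability that all elements of a set $H$ are present. Give nonnegative weights $\nu(H)$ to nonempty sets with $\theta(H)>0$. The probability that no set of positive weight is present is at most $\exp(-\mu^2/(2\Delta))$, where
$$\mu=\sum_H\nu(H),\qquad \Delta=\sum_{H\cap H'\ne\emptyset}\frac{\nu(H)\nu(H')}{\theta(H\cap H')}.$$
The second sum includes $H=H'$. This weighted form follows from the usual one by repeating each $H$ in proportion to $\nu(H)/\theta(H)$ and taking a limit.

**Lemma A.2.** *For every balanced $\pi$, the probability that $m$ independent samples from $\pi$ contain no copy is at most $2\exp(-\Omega(m/L^{12}))$.*

*Proof.* First take a Poisson number of samples with mean $m/2$. Labeled edges are then present independently. Since $m\pi(\omega)\le m/q^2\le1$,
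$$\theta(\omega)=1-\exp(-m\pi(\omega)/2)\ge\kappa q\,\pi(\omega).$$
Use the weights from Lemma A.1, so that $\mu\ge1/2$.

Suppose a copy $H'$ meets a fixed copy $H$ in the edges indexed by $J$. The positions of those edges in $H'$ define an embedding $\iota$ of $J$ into $F$. The image of a run is determined by its first vertex and by one binary choice, since it leaves a root at most once. Hence there are at most $(4sL)^{\rho(J)}$ embeddings.

The set $\iota(J)$ has the same numbers of edges and vertices as $J$, and it is short exactly when $J$ is. It has at most $2\rho(J)$ runs. There are at most $(2sL^2)^\rho$ sets $J$ with $\rho$ runs, so there are at most $(8s^2L^3)^\rho\le C^{7\rho}$ corresponding pairs $(J,\iota)$. Applying (1) to $H'$ gives
$$\Delta\le\sum_{J,\iota}K(\iota(J))\,\kappa^{-|J|}\,q^{|J|-v(J)}.$$

A short $J$ is a tree containing at most one root, so it has at most four runs. Its term is at most $1/(\kappa q)$. Short sets therefore contribute $O(L^{12}/(\kappa q))$.

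For any other $J$ with $\rho$ runs, the choice of $\kappa$ bounds its term by
$$C^{2r\rho}\,2^{-|J|}\,q^{|J|-v(J)}.$$
We show that this is at most $C^{2r\rho}q^{-1-\rho/8}$.

- Suppose $|J|\le b$. Then $J$ is a disconnected forest with at most four runs per component. Its number of components is $v(J)-|J|\ge\max(2,\rho/4)\ge1+\rho/8$.
- Suppose $|J|>b$. Runs meet only at roots, and at most four run ends meet at each root. Thus $v(J)-|J|\ge\rho-3s$. Also, $2^{-|J|}\le q^{-3s-1}$.

Since $q^{1/8}=C^{2r+9}$, these sets contribute at most
$$q^{-1}\sum_{\rho\ge1}C^{-2\rho}\le\frac1{\kappa q}.$$

Hence $\Delta=O(L^{12}/m)$, and Janson's inequality proves the bound for the Poisson sample. That sample has size at most $m$ with probability at least $1/2$. Passing to exactly $m$ samples therefore at most doubles the failure probability. ∎

## B Arbitrary Labelings: Proof of Proposition 5.2

We show that a sparse sample of any labeling is close to independent after conditioning on a larger sample. This is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). It plays the role that hypergraph containers play in the random Ramsey proof of Nenadov and Steger (2016).

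Keep the parameters of Appendix A. Note that $q$ and $m$ do not depend on $T$. Set
$$\Lambda=\tau\ln C,\qquad D=\lceil\Lambda^{14}\rceil,\qquad M=m(D^2+D).$$
Draw $U_1,\dots,U_M$ independently and uniformly from $Q\times Q$. Let $G$ be the world whose moves are the distinct pairs drawn.

**Branching.** The number of draws leaving a state is binomial with mean $4\kappa(D^2+D)\ge\sqrt C$. As $q$ is polynomial in $C$, Chernoff's bound shows that, with probability $1-o(1)$, the branching of $G$ is at most
$$8\kappa(D^2+D)=O(C^{1-1/s}\Lambda^{28}).$$

**Finding a nearly independent block.** Fix $T\le\tau$. For every possible $G$, fix a labeling of period $T$, choosing one with no copy of $F_L$ whenever possible. Let $\omega_i\in\Omega$ be $U_i$ together with its label vector. Since the labeling depends only on the set $G$, the sequence $(\omega_i)$ is exchangeable.

Using natural logarithms for entropy, define
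$$h_j=H(\omega_{j+1}\mid\omega_{\le j}),\qquad I_j=I(U_{j+1};\omega_{\le j}).$$
The pairs $U_i$ are independent, and each label vector has entropy at most $\Lambda$. Therefore
$$(M-j)I_j=\sum_{i>j}I(U_i;\omega_{\le j})\le I(U_{>j};\omega_{\le j})\le j\Lambda.$$
In particular, $I_j\le\Lambda/D$ for $j\le Dm$.

By exchangeability, $h_j$ is nonincreasing. Moreover, $h_0\le2\ln q+\Lambda$ and $h_{Dm}\ge2\ln q-\Lambda/D$. So some $j\in\{0,m,\dots,(D-1)m\}$ satisfies
$$h_j-h_{j+m}\le2\Lambda/D.$$

Given $\omega_{\le j}$, define a balanced distribution $\pi$ as follows. Choose $(u,v)$ uniformly. Then draw a label vector from the conditional law of the label of $\omega_{j+1}$ given $\omega_{\le j}$ and $U_{j+1}=(u,v)$. If that law is undefined, choose arbitrarily. For each $i>j$, exchangeability gives
$$\mathbb E[-\ln\pi(\omega_i)]=h_j+I_j.$$

Let $\mathcal P$ be the true law of $\omega_1,\dots,\omega_{j+m}$. Let $\mathcal R$ have the same first $j$ coordinates, followed by $m$ independent samples from $\pi$. The chain rule gives
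$$\mathrm{KL}(\mathcal P\,\|\,\mathcal R)=m(h_j+I_j)-\sum_{i=j}^{j+m-1}h_i\le\frac{3m\Lambda}{D}.$$

**Excluding labelings with no copy.** Let $\mathcal E$ be the event that the last $m$ coordinates contain no copy. Applying Lemma A.2 for each value of $\omega_{\le j}$ gives
$$\mathcal R(\mathcal E)\le2\exp(-\Omega(m/L^{12})).$$
Data processing for the indicator of $\mathcal E$ yields
$$\mathcal P(\mathcal E)\ln\frac1{\mathcal R(\mathcal E)}\le\mathrm{KL}(\mathcal P\,\|\,\mathcal R)+\ln2.$$
Since $L=O(\Lambda)$ and $m\ge q\ge\Lambda^{13}$,
$$\mathcal P(\mathcal E)=O\!\left(L^{12}\Big(\frac\Lambda D+\frac1m\Big)\right)=O(1/\Lambda).$$

If $G$ has any labeling of period $T$ with no copy of $F_L$, then $\mathcal E$ occurs. Summing over $T\le\tau$, the probability that this happens for some period is $O(\tau/\Lambda)=O(1/\ln C)$. For large $C$, some $G$ therefore has both the required branching and a copy under every labeling. This proves Proposition 5.2 with $A=16r+72$. ∎

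## C Static Notations: Proof of Theorem 4.4

We follow the local lemma approach of Alon et al. (2002). Suppose each bad event $B$ depends on a set of $|B|$ independent variables. If
$$\sum_{B\text{ involving }e}2^{|B|}\Pr(B)\le\tfrac12\quad\text{for every variable }e,\tag{7}$$
then some assignment avoids all bad events. This is the general Lovász local lemma (Alon and Spencer, 2016) with weights $2^{|B|}\Pr(B)$.

Label the moves independently and uniformly from $[C]$, and put $n_0=\lceil s\log_2q\rceil\ge s$. Call a set $J$ of $n$ moves a *witness* if either:

- $s\le n<n_0$ and $J$ is strongly connected; or
- $n_0\le n<n_0+s$ and all of $J$ is reachable within $J$ from some $s$ states.

There are two kinds of bad event. The first is that two moves leaving one state have the same label. The second is that a witness of size $n$ uses at most $n/s$ labels.

**Avoiding the bad events.** A set of $n$ moves reachable from $j\le n$ given states is determined by a search that examines at most $k(n+j)$ moves. There are at most $\binom{k(n+j)}n\le(2\mathrm ek)^n$ such sets. For a witness of the first type containing a given move, start the search at that move's source. For the second type, there are at most $q^s\le2^n$ choices of starting states. Each move thus belongs to at most $(4\mathrm ek)^n$ witnesses of size $n$.

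Every witness has $n/s\le1+\log_2q$. With $j=\lfloor n/s\rfloor$, its bad event has probability at most
$$\binom Cj\Big(\frac jC\Big)^n\le\mathrm e^{n/s}\Big(\frac n{sC}\Big)^{n(1-1/s)}\le\Big(\frac{\sqrt{\mathrm e}}{144k}\Big)^n.$$
Since $8\mathrm e^{3/2}/144<1/4$, the sum in (7) is at most $4k/C+\sum_{n\ge2}4^{-n}<1/2$. Fix a labeling that avoids all bad events. It is a notation.

**Excluding large orbits.** Suppose a family of words permutes a set $O$ transitively, where $|O|\ge s$. Let $J^*$ be the set of moves traversed when those words are read from states of $O$. By transitivity, $J^*$ is strongly connected.

Walks that read the same word from different states of $O$ never merge, because they end at different states. Hence every label on $J^*$ occurs on at least $s$ of its moves. If $|J^*|<n_0$, a bad event has occurred.

Otherwise, choose $s$ states of $O$. By transitivity, some concatenation of the words makes the walk from the first state traverse all of $J^*$. Read this concatenation from all $s$ states, and stop as soon as the walks have together used at least $n_0$ distinct moves. Each step adds at most $s$ moves, so the moves used form a witness of the second type. Each of its labels occurs on at least $s$ of its moves, so a bad event has again occurred. Both cases contradict the choice of labeling. ∎
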